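# Every Set of Population Sizes Is the Solvability Set of an Indefinite Leader-Follower Mean Field LQG Game with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which numbers $N$ of cooperating followers a finite-horizon leader-follower mean field LQG game, with multiplicative noise and indefinite weights, has an open-loop equilibrium. We show that every set of positive integers occurs. Given the set, we construct a game with constant real coefficients that has a unique equilibrium when $N$ belongs to the set. For every other $N$, the leader's cost is unbounded below from one fixed initial state. The games have scalar controls, scalar Brownian motions and bounded dimension, and only the leader's terminal weight is indefinite. For rational data, the sets of $N$ for which both levels of the game are uniformly convex are exactly the recursively enumerable sets. The construction uses a horizon at which the limiting game is critical. If the followers' limiting Riccati system is strongly regular, and the leader's limiting cost is either uniformly convex or nonconvex, then these sets are finite or cofinite.

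**Keywords.** Stackelberg game, mean field social control, population size, indefinite Riccati equation

**MSC codes.** 49N80, 91A65, 93E20, 03D35

## 1. Introduction

### 1.1. Background and Motivation

Mean field (MF) theory studies a large population through a limit in which each agent responds to an aggregate [2]. In linear-quadratic-Gaussian (LQG) models, both the finite population and its limit can be analyzed through Riccati equations. In a leader-follower, or Stackelberg, game one player announces a control and the others react; see [3] for two players and [4] for the MF case. If the followers cooperate, their reaction minimizes a social cost [5].

Under multiplicative noise, a control problem can be well posed even with an indefinite control weight [6]. For indefinite weights, solvability is a real restriction. Sun, Li and Yong [7] showed that uniform convexity is equivalent to strongly regular solvability of the Riccati equation. Further solvability conditions are given in [8], and indefinite MF social control is treated in [9].

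Wang, Zhang and Zhang [1] combined these features. In their game the leader's state enters the followers' diffusion, and the population average enters the diffusion of every player. They use the direct approach, which solves the problem with $N$ followers and then lets $N\to\infty$. Their open-loop analysis assumes that the social cost of $N$ followers is uniformly convex, and also that certain limiting Riccati equations are solvable. Since $1/N$ appears in their finite-population Riccati equations, it is natural to ask: **for which $N$ is the game solvable?**

The closest result is due to Huang and Yang [10], for an indefinite social control model without a leader. They proved that the $N$-agent Riccati equation is solvable for all large $N$, *with bounds uniform in $N$*, if and only if a limiting system is solvable. Cong, Shi and Wang [11] solved Stackelberg MF problems for every population size, with additive noise and nonnegative weights. Chen and Shi [12] constructed approximate equilibria for large leader-follower graphon games with indefinite control weights. These works leave open whether solvability must eventually stop depending on $N$. To our knowledge, the possible sets of solvable population sizes have not been studied.

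### 1.2. Contribution and Novelty

We answer the question for the model of [1]. Call the game *regular* for a given $N$ if the followers' problem and the leader's resulting problem are both uniformly convex. A regular game has a unique open-loop equilibrium. The main contributions are the following.

- We give an exact test for regularity for $N\ge2$, whose dimension does not depend on $N$. It shows that the set of regular sizes is finite or cofinite when the followers have no multiplicative noise, or when the limit satisfies the nondegeneracy conditions of Theorem 3.3(ii).
- Without these conditions, *every* set of positive integers is the set of regular sizes of a game with constant real coefficients (Theorem 4.1). Outside the set, equilibria fail to exist from a fixed initial state. This happens even with followers who solve an elementary convex problem. The followers' convexity assumption in [1] can likewise hold for an arbitrary set of $N$.
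- For rational data, the sets of regular sizes are exactly the recursively enumerable (r.e.) sets. For instance, one game has an equilibrium from every initial state precisely when $N$ is prime.

The main step makes a Riccati equation carry out an infinite search, depending on $1/N$, in finite time. Several ideas are borrowed. We use the Davis–Putnam–Robinson–Matiyasevich theorem [13], and Richardson's method [14] of searching for integer solutions with sines along a single curve. Undecidability of blow-up for general polynomial differential equations is due to Graça, Buescu and Campagnolo [15]. We slow a flow down to compactify it, as in [16], and enlarge the set of variables to make it quadratic, as in [17]. Smale [18] showed that order-preserving flows can contain arbitrary dynamics.

These results do not give a Riccati equation. Its nonlinearity has a fixed sign, and here it must come from one control and one Brownian motion. Moreover, $N$ may enter only through the followers' response. Section 4 and Appendix B deal with these constraints.

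### 1.3. Organization and Notation

Section 2 states the problem, and Section 3 derives the test for regularity. Section 4 constructs games with prescribed population sizes. Section 5 gives a small example, and Section 6 concludes. The longer proofs are in the appendices.

*Notation.* We write $|x|_Q^2=x^TQx$ for any symmetric $Q$, and $\epsilon=1/N$. Riccati equations are written in the time to go $s=T-t$. A prime, or the superscript in $S^{(i)}$, denotes differentiation in $s$. Their solutions are evaluated at $T-t$ when they appear in a state equation or a cost. The vectors $e_0,e_1,\dots$ are coordinate vectors, and $\mathbb K$ is $\mathbb Q$ or $\mathbb R$.

## 2. Problem Formulation

As in [1], the leader and the followers $i=1,\dots,N$ evolve by

$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+G_0x^{(N)})dt+(C_0x_0+D_0u_0+\bar G_0x^{(N)})dW_0,\\
dx_i&=(Ax_i+Bu_i+Gx^{(N)}+Fx_0)dt+(Cx_i+Du_i+\bar Gx^{(N)}+\bar Fx_0)dW_i,
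\end{aligned}\tag{2.1}
$$

where $x^{(N)}=\frac1N\sum_{i=1}^Nx_i$. Their costs are

$$
\begin{aligned}
J_0&=\mathbb E\int_0^T\big(|x_0-\Gamma_0x^{(N)}|_{Q_0}^2+|u_0|_{R_0}^2\big)dt+\mathbb E|x_0(T)-\hat\Gamma_0x^{(N)}(T)|_{H_0}^2,\\
J_i&=\mathbb E\int_0^T\big(|x_i-\Gamma x^{(N)}-\Gamma_1x_0|_Q^2+|u_i|_R^2\big)dt+\mathbb E|x_i(T)-\hat\Gamma x^{(N)}(T)-\hat\Gamma_1x_0(T)|_H^2 .
\end{aligned}\tag{2.2}
$$

The followers minimize $J_{\rm soc}=\frac1N\sum_{i=1}^NJ_i$. We assume throughout:

**(A1)** All matrices are constant and independent of $N$. The weights are symmetric and may be indefinite. The initial states are deterministic, and $W_0,\dots,W_N$ are independent scalar Brownian motions.

The leader's set $\mathcal U_0$ consists of the square-integrable controls adapted to the filtration $\mathcal F^0$ of $W_0$. The followers' set $\mathcal U_c$ consists of the square-integrable controls adapted to the filtration of all the Brownian motions. A quadratic cost is *uniformly convex* if its quadratic part is at least a positive multiple of the squared $L^2$ norm of the control.

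**Definition 2.1.** Suppose that for each $u_0\in\mathcal U_0$ the cost $J_{\rm soc}$ has a unique minimizer $u^*(u_0)\in\mathcal U_c$. An *open-loop Stackelberg equilibrium* is a pair $(u_0^*,u^*(u_0^*))$ in which $u_0^*$ minimizes $J_0(u_0,u^*(u_0))$ over $\mathcal U_0$.

**Definition 2.2.** The game with $N$ followers is *regular* if $J_{\rm soc}$ is uniformly convex on $\mathcal U_c$ and $J_0(u_0,u^*(u_0))$ is uniformly convex on $\mathcal U_0$. The set of such $N$ is denoted by $\mathcal N_{\rm reg}$.

Regularity does not depend on the initial states, and it gives a unique equilibrium for all of them. We study the following problem.

**(PN)** Determine which sets can occur as $\mathcal N_{\rm reg}$.

## 3. A Test for Regularity

We first record two facts about an ordinary control problem,

$$
dX=(\mathbf AX+\mathbf Bu)dt+\sum_j(\mathbf C_jX+\mathbf D_ju)dW_j,\qquad
J=\mathbb E\int_0^T\big(|X|_{\mathbf Q}^2+2u^T\mathbf LX+|u|_{\mathbf R}^2\big)dt+\mathbb E|X(T)|_{\mathbf H}^2,
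$$

with continuous deterministic coefficients. Its Riccati equation is

$$
\begin{gathered}
\mathbf P'=\mathbf A^T\mathbf P+\mathbf P\mathbf A+\mathbf Q+\sum_j\mathbf C_j^T\mathbf P\mathbf C_j-\mathbf\Theta^T\mathbf\Upsilon\mathbf\Theta,\qquad \mathbf P(0)=\mathbf H,\\
\mathbf\Upsilon=\mathbf R+\sum_j\mathbf D_j^T\mathbf P\mathbf D_j,\qquad
\mathbf\Theta=-\mathbf\Upsilon^{-1}\Big(\mathbf B^T\mathbf P+\sum_j\mathbf D_j^T\mathbf P\mathbf C_j+\mathbf L\Big).
\end{gathered}\tag{3.1}
$$

We call $\mathbf\Upsilon$ the *pivot*. A solution is *strongly regular* if its pivot is positive definite at each time.

**Lemma 3.1.** (i) $J$ is uniformly convex if and only if (3.1) has a strongly regular solution on $[0,T]$.

(ii) Let the coefficients be constant, and let $\mathbf P$ be strongly regular on $[0,s_*)$, where $s_*\le T$. Suppose that $\mathbf A\xi=0$ and $\xi^T\mathbf P(s)\xi\to-\infty$ as $s\uparrow s_*$. Then $\inf J=-\infty$ for $X(0)=\xi$.

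*Proof.* Part (i) is from [7]. Appendix A proves both parts, for any number of Brownian motions. □

### 3.1. The Social Problem of the Followers

Let $z$ be the column vector $(x_0,x^{(N)})$. Put $u^{(N)}=\frac1N\sum_{i=1}^N u_i$, $\tilde x_i=x_i-x^{(N)}$, $\tilde u_i=u_i-u^{(N)}$, and

$$
\mathcal A=\begin{bmatrix}A_0&G_0\\F&A+G\end{bmatrix},\quad
\mathcal B=\begin{bmatrix}0\\B\end{bmatrix},\quad
\mathcal B_0=\begin{bmatrix}B_0\\0\end{bmatrix},\quad
\mathcal C_0=\begin{bmatrix}C_0&\bar G_0\\0&0\end{bmatrix},\quad
\mathcal D_0=\begin{bmatrix}D_0\\0\end{bmatrix},\quad
\mathcal C=[\bar F,\ C+\bar G].
$$

Define $\mathcal Q$ and $\mathcal Q_0$ by $|z|_{\mathcal Q}^2=|(I-\Gamma)x^{(N)}-\Gamma_1x_0|_Q^2$ and $|z|_{\mathcal Q_0}^2=|x_0-\Gamma_0x^{(N)}|_{Q_0}^2$. Define $\mathcal H$ and $\mathcal H_0$ in the same way from the terminal costs. For $\epsilon\in[0,1]$, consider

$$
\begin{aligned}
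P'&=A^TP+PA+Q+C^T\check PC-\Theta^T\Upsilon\Theta,&P(0)&=H,\\
\Pi'&=\mathcal A^T\Pi+\Pi\mathcal A+\mathcal Q+\mathcal C_0^T\Pi\mathcal C_0+\mathcal C^T\check P\mathcal C-\bar\Theta^T\Upsilon\bar\Theta,&\Pi(0)&=\mathcal H.
\end{aligned}\tag{3.2}
$$

Here $\Pi_{22}$ is the block of $\Pi$ belonging to $x^{(N)}$, and

$$
\check P=(1-\epsilon)P+\epsilon\Pi_{22},\quad \Upsilon=R+D^T\check PD,\quad
\Theta=-\Upsilon^{-1}(B^TP+D^T\check PC),\quad
\bar\Theta=-\Upsilon^{-1}(\mathcal B^T\Pi+D^T\check P\mathcal C).
$$

A solution is strongly regular if $\Upsilon>0$. Reductions of this kind appear in [1, 9, 10].

**Proposition 3.2.** If (3.2) with $\epsilon=1/N$ has a strongly regular solution on $[0,T]$, then $J_{\rm soc}$ is uniformly convex. For $N\ge2$ the converse holds.

*Proof.* The diffusion coefficient of $x_i$ is $\varsigma_i=C\tilde x_i+D\tilde u_i+\mathcal Cz+Du^{(N)}$. Apply Itô's formula to

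$$
\frac1N\sum_{i=1}^N|\tilde x_i|_P^2+|z|_\Pi^2. \tag{3.3}
$$

Since $\sum_i\tilde x_i=0$ and $\sum_i\tilde u_i=0$, the second-order term from $W_1,\dots,W_N$ is

$$
\frac1N\sum_i|\varsigma_i|_{\check P}^2=\frac1N\sum_i|C\tilde x_i+D\tilde u_i|_{\check P}^2+|\mathcal Cz+Du^{(N)}|_{\check P}^2 .
$$

The drift terms and the costs split in the same way. Hence the matrix of the form (3.3) solves (3.1) for the $N$-follower problem, with pivot $N^{-1}\operatorname{diag}(\Upsilon,\dots,\Upsilon)$. For $N\ge2$ this matrix determines $(P,\Pi)$ linearly. By uniqueness, the two equations then have the same maximal interval of strong regularity. Now apply Lemma 3.1(i). □

### 3.2. The Problem of the Leader

Suppose that (3.2) has a strongly regular solution on $[0,T]$. Put $A_c=A+B\Theta$, $C_c=C+D\Theta$, $\mathcal A_c=\mathcal A+\mathcal B\bar\Theta$ and $\mathcal C_c=\mathcal C+D\bar\Theta$. For $u_0\in\mathcal U_0$, let $(\varphi,\zeta,\hat z)$ be the $\mathcal F^0$-adapted solution of

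$$
\begin{aligned}
d\varphi&=-\big[\mathcal A_c^T\varphi+\mathcal C_0^T\zeta+(\Pi\mathcal B_0+\mathcal C_0^T\Pi\mathcal D_0)u_0\big]dt+\zeta\,dW_0,&\varphi(T)&=0,\\
d\hat z&=(\mathcal A_c\hat z-\mathcal B\Upsilon^{-1}\mathcal B^T\varphi+\mathcal B_0u_0)dt+(\mathcal C_0\hat z+\mathcal D_0u_0)dW_0,&\hat z(0)&=0.
\end{aligned}\tag{3.4}
$$

Let $\Lambda$ and $\bar\Lambda$ solve the linear equations

$$
\begin{aligned}
\Lambda'&=A_c^T\Lambda+\Lambda A_c+C_c^T\check\Lambda C_c,&\Lambda(0)&=0,\\
\bar\Lambda'&=\mathcal A_c^T\bar\Lambda+\bar\Lambda\mathcal A_c+\mathcal C_0^T\bar\Lambda\mathcal C_0+\mathcal C_c^T\check\Lambda\mathcal C_c+\mathcal Q_0,&\bar\Lambda(0)&=\mathcal H_0,
\end{aligned}\tag{3.5}
$$

where $\check\Lambda=(1-\epsilon)\Lambda+\epsilon\bar\Lambda_{22}$. With $\hat\varsigma=\mathcal C_c\hat z-D\Upsilon^{-1}\mathcal B^T\varphi$, define

$$
\mathcal J_\epsilon(u_0)=\mathbb E\int_0^T\big(|\hat z|_{\mathcal Q_0}^2+|u_0|_{R_0}^2+|\hat\varsigma|_{\check\Lambda}^2\big)dt+\mathbb E|\hat z(T)|_{\mathcal H_0}^2,\qquad
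\mathfrak m(\epsilon)=\inf_{\|u_0\|=1}\mathcal J_\epsilon(u_0).
$$

At $\epsilon=0$ we have $\check\Lambda=0$, and $\mathcal J_0$ is the quadratic part of the leader's limiting cost.

**Theorem 3.3.** For $N\ge2$, the game is regular if and only if (3.2) with $\epsilon=1/N$ has a strongly regular solution on $[0,T]$ and $\mathfrak m(1/N)>0$. Furthermore:

(i) If $C=0$, $D=0$, $\bar F=0$ and $\bar G=0$, then the game is regular for all $N\ge2$ or for none of them.

(ii) Suppose that (3.2) with $\epsilon=0$ has a strongly regular solution on $[0,T]$. Then $\mathcal N_{\rm reg}$ is cofinite if $\mathfrak m(0)>0$, and finite if $\mathfrak m(0)<0$.

(iii) If $T$ and all the matrices are rational, then $\mathcal N_{\rm reg}$ is r.e.

*Proof.* See Appendix A. □

## 4. Games with Prescribed Population Sizes

We now show that nothing more can be said about $\mathcal N_{\rm reg}$ in general.

**Theorem 4.1.** Let $\mathcal N_+$ and $\mathcal N_-$ be disjoint sets of positive integers. There are positive numbers $T_N\to1$ with

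$$
T_N>1\ \ (N\in\mathcal N_+),\qquad T_N<1\ \ (N\in\mathcal N_-),\qquad T_N=1\ \ \text{otherwise}, \tag{4.1}
$$

and two games with scalar controls, satisfying (A1), such that the following holds for all $N\ge1$ and $T>0$.

(i) In the first game, $Q=0$, $Q_0=0$, $R=R_0=1$, $H\ge0$, and $J_{\rm soc}$ is uniformly convex. The game is regular if $T<T_N$. If $T\ge T_N$, then $\inf_{u_0}J_0(u_0,u^*(u_0))=-\infty$ for fixed initial states that do not depend on $N$ or $T$.

(ii) In the second game, $J_{\rm soc}$ is uniformly convex if $T<T_N$. If $T\ge T_N$, it is unbounded below for a fixed initial state common to all followers.

The state dimensions are bounded by an absolute constant. If $\mathcal N_\pm$ are r.e., the games can instead be chosen with rational matrices and initial states, computed from programs that enumerate $\mathcal N_\pm$. Their dimensions may then depend on these programs.

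**Corollary 4.2.** (a) Every set of positive integers equals $\mathcal N_{\rm reg}$ for some game with real data.

(b) A set equals $\mathcal N_{\rm reg}$ for some game with rational data if and only if it is r.e.

(c) No algorithm decides, from rational data, whether a game is regular for all large $N$.

*Proof.* For (a) and (b), use the first game with $T=1$ and $\mathcal N_-=\emptyset$, together with Theorem 3.3(iii). For (c), let $\mathcal N_+$ be the set of $N$ such that a given Turing machine halts within $N$ steps. □

**Remark 4.3.** If $\mathcal N_-$ is the complement of $\mathcal N_+$, then no single $N$ is a borderline case at $T=1$. For each $N$, existence or nonexistence persists under a small change of $T$. This version has rational data whenever $\mathcal N_+$ is decidable, for example when it is the set of primes. Since $T_N\to1$, the irregular behavior for large $N$ is confined to the horizon $T=1$.

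The rest of this section proves Theorem 4.1.

### 4.1. The Followers

In the first game the followers are the same for all $\mathcal N_\pm$. Let $y$ be a coordinate of $x_0$ satisfying $dy=u_0\,dW_0$. Each follower has three state coordinates, with

$$
dx_i^1=u_i\,dW_i,\quad dx_i^2=y\,dW_i,\quad dx_i^3=2u_i\,dt,\qquad
J_i=\mathbb E\int_0^Tu_i^2dt+\mathbb E\big(x_i^1(T)-x^{(N),2}(T)\big)^2. \tag{4.2}
$$

This has the form (2.1)–(2.2), with $Q=0$, $R=1$ and $H=\operatorname{diag}(1,0,0)$. By the Itô isometry,

$$
J_{\rm soc}=\text{const}+\frac1N\sum_i\mathbb E\int_0^T\big(2u_i^2-2\epsilon u_iy+\epsilon y^2\big)dt .
$$

The followers cannot influence $y$. So $J_{\rm soc}$ is uniformly convex, and the response is $u_i^*=\epsilon y/2$. The average $m=x^{(N),3}$ therefore satisfies

$$
dm=\epsilon y\,dt. \tag{4.3}
$$

This is the only way in which $N$ will enter the leader's problem.

### 4.2. A Matrix Function with a Prescribed Life Span

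For a symmetric matrix $S$ with $S_{00}>0$, write

$$
\hat S=S-Se_0e_0^TS/S_{00}.
$$

This is the nonlinearity of a Riccati equation with a scalar control that acts only in the diffusion. We first solve the problem for a higher-order equation with many noise terms.

**Proposition 4.4.** Let $\mathcal N_\pm$ be as in Theorem 4.1, and r.e. if $\mathbb K=\mathbb Q$. There is a constant $c_*$, absolute if $\mathbb K=\mathbb R$, with the following property. For every $k\ge5$ with $k\equiv1\pmod4$, there exist:

- an integer $n\le k^{c_*}$, and at most $k^{c_*}$ pairs $(K_\omega,f_\omega)\in\mathbb K^{n\times n}\times\mathbb K^n$ with $e_0^TK_\omega=0$ and $e_0^Tf_\omega=0$;
- positive numbers $T_N\to1$ satisfying (4.1);
- for each $N$, a smooth symmetric $n\times n$ matrix function $S$ on $[0,T_N)$ with $S_{00}>0$.

They satisfy the following conditions.

(a) With $\epsilon=1/N$,

$$
S^{(k)}=\sum_\omega(K_\omega+\epsilon f_\omega e_0^T)^T\hat S\,(K_\omega+\epsilon f_\omega e_0^T),\qquad \sum_\omega f_\omega^T\hat Sf_\omega=0. \tag{4.4}
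$$

(b) The matrices $S(0),\dots,S^{(k-1)}(0)$ have entries in $\mathbb K$ and do not depend on $N$.

(c) One fixed column $\mathsf c$ of some $K_\omega$ satisfies $\int_0^s\mathsf c^T\hat S\mathsf c\to-\infty$ as $s\uparrow T_N$, for every $N$.

For $\mathbb K=\mathbb Q$ the construction is effective.

*Proof.* See Appendix B. □

### 4.3. The Leader

We realize (4.4) with one Brownian motion. A delay of order $k$ can accommodate exponentially many terms of the sum, while (4.4) has only polynomially many. Fix $\ell$ so large that $k=4\ell+5$ satisfies

$$
\binom{\ell}{\lfloor\ell/2\rfloor}\ge4k^{c_*},
$$

and apply Proposition 4.4.

The state $X=(X_0,\dots,X_L)$ has $L+1$ blocks, where $L=2\ell+2$. Block $j$ has a drift matrix $\mathsf A_j$, an input matrix $I_j$ and an output matrix $O_j$. Its impulse response is $\Xi_j(r)=O_je^{\mathsf A_jr}I_j$.

- Block $0$ has state $(\mathsf x_0,\dots,\mathsf x_{k-1},m)\in(\mathbb R^n)^k\times\mathbb R$. Its input enters $\mathsf x_0$, which has no drift. The drift of $\mathsf x_i$ is $\mathsf x_{i-1}$, and the drift of $m$ is $\epsilon e_0^T\mathsf x_0$. Its output is $(\mathsf x_1,m)$. Thus $\Xi_0(r)=rU_\epsilon$, where $U_\epsilon=\begin{bmatrix}I\\\epsilon e_0^T\end{bmatrix}$.
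- For $1\le i\le\ell$, blocks $2i-1$ and $2i$ have
$$\Xi_{2i-1}(r)=\begin{bmatrix}rI\\I\end{bmatrix},\qquad \Xi_{2i}(r)=\begin{bmatrix}I&rI\\I&-rI\end{bmatrix}.$$
Each is realized by a state that receives the input, together with the time integral of that state. Each pair of blocks doubles the dimension of the signal.
- Blocks $L-1$ and $L$ have $\mathsf A_j=0$ and $I_j=O_j=I$.

Thus $X_L$ consists of $2^\ell$ slots, each of dimension $n+1$. For a matrix $\mathbf K$ chosen below, consider

$$
\begin{aligned}
dX_0&=\mathsf A_0X_0\,dt+I_0(\mathbf KX_L+e_0u)\,dW,\\
dX_j&=\mathsf A_jX_j\,dt+I_jO_{j-1}X_{j-1}\,dW,\qquad 1\le j\le L,
\end{aligned}\tag{4.5}
$$

with the cost $\mathbb E|X(T)|_{\mathsf H}^2$, where $|X|_{\mathsf H}^2=\sum_{i=0}^{k-1}\mathsf x_0^TS^{(i)}(0)\mathsf x_i$. By Proposition 4.4(b), $\mathsf H$ does not depend on $N$.

**Lemma 4.5.** There is a matrix $\mathbf K$ over $\mathbb K$, independent of $N$ and with $e_0^T\mathbf K=0$, for which the Riccati equation of (4.5) has a strongly regular solution $\mathbf P$ on $[0,T_N)$. Moreover, a fixed vector $\xi$ over $\mathbb K$, supported in block $L$, satisfies $\xi^T\mathbf P(s)\xi\to-\infty$ as $s\uparrow T_N$.

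*Proof.* The noise in (4.5) shifts the blocks cyclically. Put $\mathbf P=\operatorname{diag}(P_0,\dots,P_L)$ and $S_j=I_j^TP_jI_j$. Then (3.1) reads

$$
P_j'=\mathsf A_j^TP_j+P_j\mathsf A_j+O_j^TS_{j+1}O_j\quad(j<L),\qquad P_L'=\mathbf K^T\hat S_0\mathbf K, \tag{4.6}
$$

with pivot $e_0^TS_0e_0$. Here $P_0(0)$ is the nonzero block of $\mathsf H$, and $P_j(0)=0$ for $j\ge1$. Replace $\hat S_0$ by the known function $\hat S$, and solve the resulting linear equations. It suffices to choose $\mathbf K$ so that $S_0=S$.

Let $\mathcal I$ denote integration from $0$. Then $S_{L-1}=\mathcal I^2[\mathbf K^T\hat S\mathbf K]$, and for $1\le j<L$,

$$
S_j(s)=\int_0^s\Xi_j(r)^TS_{j+1}(s-r)\Xi_j(r)\,dr .
$$

We have

$$
\Xi_{2i}(r_2)\Xi_{2i-1}(r_1)=\begin{bmatrix}(r_1+r_2)I\\(r_1-r_2)I\end{bmatrix}.
$$

Fix $r_1+r_2=r$ and integrate over $r_1\in[0,r]$. The functions $(r_1+r_2)^2$, $r_1^2-r_2^2$ and $(r_1-r_2)^2$ give $r^3$, $0$ and $r^3/3$. Hence

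$$
S_{2i-1}=\mathcal I^4\big[6(S_{2i+1})_{11}+2(S_{2i+1})_{22}\big],
$$

where the subscripts refer to the two diagonal blocks. Write $\mathbf K_\iota$ for the part of $\mathbf K$ acting on slot $\iota$. Iterating gives

$$
S_1=\mathcal I^{k-3}\sum_\iota c_\iota\mathbf K_\iota^T\hat S\mathbf K_\iota ,
$$

where $\binom\ell i$ of the weights $c_\iota$ equal $6^i2^{\ell-i}$.

Use only slots of the weight $c$ that corresponds to $i=\lfloor\ell/2\rfloor$. By Lagrange's theorem, $1/(2c)=\varrho_1^2+\dots+\varrho_4^2$ with rational $\varrho_j$ and $\varrho_1\ne0$. Give each $\omega$ four such slots, and place $\varrho_j[K_\omega,\ f_\omega]$ in them. Set all other $\mathbf K_\iota$ to zero. By (4.4), $2U_\epsilon^TS_1U_\epsilon=\mathcal I^{k-3}S^{(k)}$. The equation for block $0$ and Taylor's formula now give

$$
S_0=\sum_{i=0}^{k-1}\frac{s^i}{i!}S^{(i)}(0)+2\mathcal I^3\big[U_\epsilon^TS_1U_\epsilon\big]=S. \tag{4.7}
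$$

Finally, choose a coordinate vector $\xi$ in block $L$ with $\mathbf K\xi=\varrho_1\mathsf c$. Then $\xi^TP_L\xi=\varrho_1^2\int_0^s\mathsf c^T\hat S\mathsf c\to-\infty$. □

*Proof of Theorem 4.1.* (i) Let $x_0$ consist of all coordinates of $X$ except $m$, with $u=u_0$ and $W=W_0$. Put $y=e_0^T\mathsf x_0$. Since $e_0^T\mathbf K=0$, we have $dy=u_0\,dW_0$.

Take the followers (4.2), and let $m=x^{(N),3}$. This coordinate appears only in the diffusion of block $1$, so it enters the leader's equation through $\bar G_0$. No coefficient depends on $N$. By (4.3), the followers' response produces exactly (4.5). Set

$$
J_0=\mathbb E\int_0^Tu_0^2dt+\mathbb E\big[|X(T)|_{\mathsf H}^2-y(T)^2\big]=\mathbb E|X(T)|_{\mathsf H}^2-y(0)^2 .
$$

The terminal term involves only $x_0$, so this is a cost of the form (2.2). The drift matrix of (4.5) annihilates $\xi$. Lemmas 3.1 and 4.5 give both assertions, with the leader starting from $\xi$ and the followers from $0$.

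(ii) Let the leader be decoupled, with cost $\mathbb E\int_0^Tu_0^2dt$. Give each follower a state of the same shape as $X$. Let $A$ be the drift matrix of (4.5) with $\epsilon$ replaced by $1$, and let $D$ be its control matrix. Split the noise matrix of (4.5) as $C+\bar G$, where $\bar G$ is the part that reads $m$. Take $H=\mathsf H$, and let the other matrices of the followers vanish.

Keep the blocks $P_1,\dots,P_L$ from Lemma 4.5. Solve the equation for block $0$ in (4.6), with the new drift, twice: with output $(\mathsf x_1,0)$ and with output $(\mathsf x_1,m)$. Call the solutions $P_0^0$ and $P_0^1$. The corresponding impulse responses are $rU_0$ and $rU_1$.

By the second identity in (4.4), the last diagonal entry of $S_1$ vanishes. Therefore

$$
(1-\epsilon)U_0^TS_1U_0+\epsilon U_1^TS_1U_1=U_\epsilon^TS_1U_\epsilon ,
$$

and (4.7) gives $I_0^T[(1-\epsilon)P_0^0+\epsilon P_0^1]I_0=S$. It follows that

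$$
P=\operatorname{diag}(P_0^0,P_1,\dots,P_L),\qquad \Pi_{22}=\operatorname{diag}(P_0^1,P_1,\dots,P_L),
$$

with the other blocks of $\Pi$ equal to zero, solve (3.2) on $[0,T_N)$ with $\Upsilon=S_{00}>0$. Proposition 3.2 gives uniform convexity for $T<T_N$. For $T\ge T_N$, start every follower at $\xi$ and apply Lemma 3.1(ii) to the form (3.3).

In both games the dimensions are bounded in terms of $c_*$ alone. For $\mathbb K=\mathbb Q$, all the steps are effective and preserve rationality. □

## 5. An Example

The games of Section 4 have very large dimension. A small example already shows that regularity is not monotone in $N$.

Take the followers (4.2) and $T=1$. Let the leader's state be $(y,\mathsf x,\bar{\mathsf x})$, with $dy=u_0\,dW_0$ and $d\mathsf x=d\bar{\mathsf x}=y\,dt$. Her cost is

$$
J_0=\mathbb E\int_0^1u_0^2dt+\mathbb E\big[40000\,(\mathsf x(1)-100\,m(1))^2-2\bar{\mathsf x}(1)^2\big].
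$$

For zero initial states, $m=\mathsf x/N$ and $\mathsf x(1)=\bar{\mathsf x}(1)=\int_0^1(1-t)u_0\,dW_0$. Thus

$$
J_0=\mathbb E\int_0^1\Big\{1+(1-t)^2\big[40000(1-100/N)^2-2\big]\Big\}u_0^2\,dt .
$$

The game is regular exactly when $200|N-100|>N$, that is, for every $N$ except $100$. With $100$ followers, the leader's cost is unbounded below.

## 6. Concluding Remarks

This paper determined the possible sets of regular population sizes in the leader-follower model of [1]. They are arbitrary for real data, and exactly the r.e. sets for rational data. Under the nondegeneracy conditions of Theorem 3.3(ii) they are finite or cofinite, so some such condition is needed before solvability for large $N$ can be read from the limit.

Our results concern open-loop equilibria. The converse in Corollary 4.2(b) is proved for regularity, and we do not claim it for mere existence of an equilibrium. We do not know the smallest dimension in which $\mathcal N_{\rm reg}$ can be neither finite nor cofinite.

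## Appendix A. Proofs of Lemma 3.1 and Theorem 3.3

*Proof of Lemma 3.1.* If $\mathbf P$ is strongly regular on $[0,s]$, Itô's formula shows that the cost incurred after time $T-s$ is

$$
\mathbb E|X(T-s)|_{\mathbf P(s)}^2+\mathbb E\int_{T-s}^T|u-\mathbf\Theta X|_{\mathbf\Upsilon}^2dt. \tag{A.1}
$$

(i) Suppose that $s=T$ is allowed. For $X(0)=0$, the map $u\mapsto u-\mathbf\Theta X$ has a bounded inverse. Hence $J$ is uniformly convex.

Conversely, suppose that $J\ge\delta\|u\|^2$ for $X(0)=0$. Extending controls by zero gives the same inequality on each interval $[t,T]$. The cost from $(t,x)$ is then at least $\delta\|u\|^2-c|x|\|u\|-c|x|^2$, and it is at most $c|x|^2$ for $u=0$. By (A.1), $\mathbf P$ is bounded wherever it is strongly regular.

Constant controls on $[T-h,T]$, with $h\downarrow0$, show that $\mathbf\Upsilon(0)\ge\delta I$. So a local solution exists. Next, start from $X(t)=0$, use a constant control $v$ on $[t,t+h]$, and use the feedback $\mathbf\Theta X$ afterwards. By (A.1), the cost is $h|v|_{\mathbf\Upsilon}^2+o(h)$, so $\mathbf\Upsilon\ge\delta I$. The solution thus stays in a compact subset of the domain of (3.1), and it extends to $[0,T]$.

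(ii) For $s<s_*$, use $u=0$ until time $T-s$, and the feedback afterwards. Comparison with the zero control gives $\mathbf P(s)\le cI$, with $c$ independent of $s$. Since $\mathbb EX(T-s)=\xi$, Jensen's inequality for $cI-\mathbf P(s)$ gives

$$
\mathbb E|X(T-s)|_{\mathbf P(s)}^2\le c\,\mathbb E|X(T-s)|^2-c|\xi|^2+\xi^T\mathbf P(s)\xi .
$$

The cost before time $T-s$ is bounded uniformly in $s$. Let $s\uparrow s_*$. □

*Proof of Theorem 3.3.* Proposition 3.2 settles the followers' part of the equivalence. Add $2\varphi^Tz$ to (3.3), apply Itô's formula and complete the square. The followers' response is

$$
\tilde u_i=\Theta\tilde x_i,\qquad u^{(N)}=\bar\Theta z-\Upsilon^{-1}\mathcal B^T\varphi .
$$

For zero initial states, $\mathbb E[z\mid\mathcal F_t^0]=\hat z$. Put $\tilde z=z-\hat z$. Then $\tilde z$ is orthogonal to all square-integrable $\mathcal F_t^0$-measurable variables, and $\varsigma_i=C_c\tilde x_i+\mathcal C_c\tilde z+\hat\varsigma$. Apply Itô's formula to $\frac1N\sum_i|\tilde x_i|_\Lambda^2+|\tilde z|_{\bar\Lambda}^2$, as in Proposition 3.2. By (3.5),

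$$
\mathbb E\int_0^T|\tilde z|_{\mathcal Q_0}^2dt+\mathbb E|\tilde z(T)|_{\mathcal H_0}^2=\mathbb E\int_0^T|\hat\varsigma|_{\check\Lambda}^2dt .
$$

Hence $\mathcal J_{1/N}$ is the quadratic part of the leader's cost. This proves the equivalence.

(i) In this case $\check P$ drops out of (3.2), and $\hat\varsigma=0$. So neither condition depends on $\epsilon$.

(ii) By continuous dependence, (3.2) has a strongly regular solution for small $\epsilon$. The deterministic coefficients of (3.4) and of $\mathcal J_\epsilon$ converge uniformly as $\epsilon\to0$. The $L^2$ estimates for linear forward and backward equations show that $\mathcal J_\epsilon\to\mathcal J_0$ in operator norm. Thus $\mathfrak m(\epsilon)\to\mathfrak m(0)$.

(iii) We penalize the terminal condition, as in [19]. Allow $\varphi(T)=\eta$ in (3.4), for any square-integrable $\mathcal F_T^0$-measurable $\eta$. The formula for $\mathcal J_\epsilon$ defines a bounded quadratic form with

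$$
\mathcal J_\epsilon(u_0,\eta)\ge\mathcal J_\epsilon(u_0,0)-c\|u_0\|\|\eta\|-c\|\eta\|^2 .
$$

So $\mathfrak m(\epsilon)>0$ if and only if $\mathcal J_\epsilon(u_0,\eta)+M\|\eta\|^2$ is uniformly positive for some integer $M$.

The correspondence between $(u_0,\eta)$ and $(u_0,\zeta,\varphi(0))$ is a bounded isomorphism. The penalized form is therefore the cost of a forward problem with state $(\hat z,\varphi)$, control $(u_0,\zeta)$ and initial state $(0,\varphi(0))$. By Lemma 3.1(i) and (A.1), it is uniformly positive exactly when its Riccati equation has a strongly regular solution on $[0,T]$ whose $\varphi$-block at $s=T$ is positive definite.

This Riccati equation, (3.2) and (3.5) form one initial value problem. Its vector field consists of rational functions with rational coefficients, and its initial data are rational. Suppose that the solution exists on $[0,T]$ and satisfies the strict inequalities above. Then it stays in a compact subset of its domain. Euler's method with rigorous error bounds certifies existence and the inequalities after finitely many refinements; compare [20]. Otherwise no certificate is produced. Running these tests in parallel over $N$ and $M$ enumerates $\mathcal N_{\rm reg}\setminus\{1\}$. □

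## Appendix B. Proof of Proposition 4.4

### B.1. A test function

We use the following theorem [13]. From a program enumerating a set $\mathcal M\subset\mathbb Z^j$, one can compute an integer polynomial $\mathsf p$ such that $(n_1,\dots,n_j)\in\mathcal M$ if and only if $\mathsf p(n_1,\dots,n_r)=0$ for some integers $n_{j+1},\dots,n_r$.

**Lemma B.1.** Let $\mathcal N$ be a set of positive integers, r.e. if $\mathbb K=\mathbb Q$. There is a function $\Psi(Y,\epsilon)\ge0$, $Y\in\mathbb R^{r+1}$, which is a polynomial over $\mathbb K$ in $Y_j$, $\sin Y_j$ and $\epsilon$, of degree at most two in $\epsilon$, such that

$$
\inf_Y\Psi(Y,1/N)<\tfrac12\quad(N\in\mathcal N),\qquad \Psi(\cdot,1/N)\ge8\quad(N\notin\mathcal N),\qquad \Psi(\cdot,0)\ge8 .
$$

For $\mathbb K=\mathbb R$, the number $r$ and the degree of $\Psi$ are bounded independently of $\mathcal N$.

*Proof.* If $\mathbb K=\mathbb Q$, take $\mathcal M=\mathcal N$ and $\mathsf f=0$. If $\mathbb K=\mathbb R$, take

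$$
\mathcal M=\{(n_1,n_2,n_3):n_1\ge1,\ n_2=100^{n_1}\},\qquad
\mathsf f(Y)=\vartheta Y_2-100Y_3-Y_0,\qquad \vartheta=\sum_{N\in\mathcal N}100^{-N}.
$$

Modulo $100$, the number $100^N\vartheta$ lies in $[1,1+\frac1{99}]$ if $N\in\mathcal N$, and in $[0,\frac1{99}]$ otherwise.

Let $\mathsf P$ be the homogenization of $\mathsf p$ by the variable $Y_0$. Consider the points $Y=\pi(1,N,n_2,\dots,n_r)$ with integers $n_j$. If $N\in\mathcal N$, one of them has $\mathsf P=0$ and $|\mathsf f|\le\pi/99$. If $N\notin\mathcal N$, each of them has $|\mathsf P|\ge1$ or $|\mathsf f|>3$. Define

$$
\Psi_0=(Y_0-3)^2+(Y_0^2+Y_1^2)^2(\epsilon Y_1-Y_0)^2+9\mathsf P^2+\mathsf f^2 .
$$

If $N\in\mathcal N$, then $\Psi_0<1/2$ at the point just found.

If $N\notin\mathcal N$, or if $\epsilon=0$, then $\Psi_0\ge9$ on the whole lattice $\pi\mathbb Z^{r+1}$. Indeed, the first term suffices when $Y_0\ne\pi$. When $Y_0=\pi$, the second term suffices unless $\epsilon Y_1=Y_0$, because $(1+n^2)|n-N|\ge N$ for all integers $n\ne N$. The last two terms cover the remaining points.

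Choose an integer $c$ such that $\mathsf K(Y)=c(1+|Y|^2)^c$ exceeds $5(1+|\nabla_Y\Psi_0|)$ throughout the unit ball around $Y$, for all $\epsilon\in[0,1]$. Put

$$
\Psi=\Psi_0+\mathsf K^2\sum_j\sin^2Y_j .
$$

If the last term is below $8$, then $Y$ is within $\pi\sqrt8/(2\mathsf K)<5/\mathsf K$ of a lattice point. So $\Psi_0(Y)$ differs from its value at that point by at most $1$. This proves the lower bounds. For $\mathbb K=\mathbb R$, one $c$ works for all $\vartheta\in[0,\frac1{99}]$. □

**Lemma B.2.** Let $Y_j(\tau)=\tau\sin\tau^{2j+1}$ for $0\le j\le r$. Every point of $\mathbb R^{r+1}$ is a limit point of $Y(\tau)$ as $\tau\to\infty$.

*Proof.* Fix a target $Y^*$ and a large $\tau_{-1}=\bar\tau>|Y^*|$. By the intermediate value theorem, we can successively choose $\tau_j\ge\tau_{j-1}$ with $Y_j(\tau_j)=Y_j^*$ and $\tau_j^{2j+1}-\tau_{j-1}^{2j+1}\le2\pi$. Then $\tau_r-\tau_j=O(\bar\tau^{-2j-2})$, while $dY_j/d\tau=O(\bar\tau^{2j+1})$. Hence $Y(\tau_r)=Y^*+O(1/\bar\tau)$. □

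### B.2. A clock driven by the search

Let $\Psi_\pm$ be the functions of Lemma B.1 for $\mathcal N_\pm$, with a common $r$. Fix $k$. From now on, constants in $O(\cdot)$ for degrees and dimensions depend only on $r$ and the degrees of $\Psi_\pm$. For $\epsilon\in[0,1]$, put

$$
b=\frac{\tau^2}{1+\tau^2},\quad \gamma=\epsilon b^k,\quad \lambda=\frac{\gamma}{1+\gamma^2},\quad
\Phi_\pm=b^{2k}\Psi_\pm(Y(\tau),\epsilon),\quad \eta_\pm=\frac{b^{4k}}{1+\Phi_\pm^2}.
$$

If $N\notin\mathcal N_\pm$, then $\eta_\pm\le1/64$ for all $\tau$. If $N\in\mathcal N_\pm$, Lemma B.2 gives $\eta_\pm\ge3/4$ for arbitrarily large $\tau$.

Consider the angles

$$
2\arctan\tau,\qquad 2\arctan\gamma,\qquad 2\arctan\Phi_\pm,\qquad \tau^{2j+1},\qquad Y_j(\tau)\quad(0\le j\le r), \tag{B.1}
$$

and one more angle $\theta=2\arctan h$, where $h$ is defined below. All of them vanish at $\tau=0$. Let $\mathcal R$ be the ring of polynomials over $\mathbb K$ in their cosines and sines, with coefficients independent of $\epsilon$. For $x\in\{\tau,\gamma,\Phi_\pm,h\}$ and $0\le i\le2j$, it contains $x^i/(1+x^2)^j$. In particular, $b$, $db/d\tau$ and $\lambda$ belong to $\mathcal R$, and $\eta_\pm\in b^{4k}\mathcal R$.

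Because $\Psi_\pm$ is at most quadratic in $\epsilon$, the function $\Phi_\pm$ is a polynomial in $\tau$, $\gamma$, $b$, $\sin\tau^{2j+1}$ and $\sin Y_j$. Also, $d\gamma/d\tau=k(\gamma/b)\,db/d\tau$. So the $\tau$-derivative of each angle in (B.1) has the form $V_1+(\gamma/b)V_2$. Here $V_1$ and $V_2$ are polynomials in $(\tau,\gamma)$ of degree $O(1)$, whose coefficients are elements of $\mathcal R$ of degree $O(k)$.

Introduce a slow time $\sigma$ by

$$
\frac{d\tau}{d\sigma}=c\,\big[(1+\tau^2)(1+\gamma^2)\big]^{-j_0},\qquad \tau(0)=0,
$$

and write $\partial=d/d\sigma$. This is a bijection of $[0,\infty)$. For a large $j_0=O(1)$, the operator $\partial$ maps every angle in (B.1) into $\mathcal R+\lambda b^{-1}\mathcal R$. Since $0\le\lambda b^{-1}\le1$, we can choose a rational $c>0$ so small that $|\partial\eta_\pm|\le1/4$ for all $\sigma$ and $\epsilon$.

Let $\delta\in(0,1/36]$ be a rational number, to be fixed in Section B.3. Define

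$$
g=16(\eta_+-\eta_-)-\frac{4h}{1+h^2},\qquad a=1-\delta g,
$$

$$
\partial h=ah+g,\qquad \partial\rho=-a\rho,\qquad \partial s=\rho,\qquad h(0)=s(0)=0,\quad\rho(0)=1. \tag{B.2}
$$

Then $|g|\le18$ and $\frac12\le a\le\frac32$. The solution is global, and $s$ increases to a finite limit $T_N$.

**Lemma B.3.** The numbers $T_N$ satisfy (4.1), and $T_N\to1$.

*Proof.* From (B.2), $\partial(\rho h)=\rho g$ and $s=1-\rho+\delta\rho h$. Also, $\int_\sigma^\infty\rho\le2\rho(\sigma)$. Hence

$$
T_N-1=\delta\lim_{\sigma\to\infty}\rho h,\qquad \Big|\lim\rho h-\rho(\sigma)h(\sigma)\Big|\le36\rho(\sigma). \tag{B.3}
$$

If $\eta_+\le1/64$ throughout, then $\partial h\le\frac32-2+\frac14<0$ at $h=1$, so $h\le1$. In the same way, $\eta_-\le1/64$ implies $h\ge-1$. Thus $T_N=1$ when $N\notin\mathcal N_+\cup\mathcal N_-$.

Let $N\in\mathcal N_+$. Then $h\ge-1$, and $\eta_+\ge1/2$ on some $\sigma$-interval of length $2$. On that interval $\partial h\ge-\frac32+8-\frac14-2>4$, so $h>7$ at its end. Whenever $h\ge7$, we have $\partial h\ge\frac72-\frac14-2>1$. Hence $h\to+\infty$, and (B.3) gives $T_N>1$. The case $N\in\mathcal N_-$ is symmetric.

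Finally, $\rho$ depends continuously on $\epsilon$, and $\rho\le e^{-\sigma/2}$. So $\int_0^\infty\rho$ is continuous in $\epsilon$. It equals $1$ at $\epsilon=0$, because $\Psi_\pm(\cdot,0)\ge8$. □

Next we record how differentiation acts on $\mathcal R$. We have

$$
g=16(\eta_+-\eta_-)-2\sin\theta,\qquad \partial\theta=a\sin\theta+g(1+\cos\theta).
$$

With $\mathcal T=\mathbb K[\cos\theta,\sin\theta]$, both functions lie in $\mathcal T+b^k\mathcal R$. Therefore

$$
\partial\mathcal R\subset\mathcal R+\lambda b^{-1}\mathcal R,\qquad \partial b\in\mathcal R,\qquad \partial\lambda\in\lambda b^{-1}\mathcal R. \tag{B.4}
$$

The last inclusion follows from $\partial\lambda=k\frac{1-\gamma^2}{1+\gamma^2}(\partial b)\lambda b^{-1}$.

Consequently, $\partial\mathcal T\subset\mathcal T+b^k\mathcal R$, and $\partial(b^j\mathcal R)\subset b^{j-1}\mathcal R$ for $j\ge1$. It follows that $\partial^ig\in\mathcal R$ for $0\le i\le k$. In these formulas each differentiation raises degrees by $O(k)$, and all coefficients are polynomials in $\delta$.

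We now regard all quantities as functions of $s\in[0,T_N)$. Since $d/ds=\rho^{-1}\partial$,

$$
(\rho^\nu f)'=\rho^{\nu-1}(\partial f-\nu af). \tag{B.5}
$$

Applying this $k$ times gives

$$
(\rho^{-k/2})^{(k)}=c_1\rho^{-3k/2}p_1,\qquad (\rho^{k/2})^{(k)}=-c_2\rho^{-k/2}p_2, \tag{B.6}
$$

where

$$
c_1=\prod_{i=0}^{k-1}\Big(i+\frac k2\Big),\qquad c_2=-\prod_{i=0}^{k-1}\Big(i-\frac k2\Big).
$$

The functions $p_1,p_2\in\mathcal R$ are given by polynomials of degree $O(k^2)$, whose coefficients tend to those of the constant $1$ as $\delta\to0$. Both $c_1$ and $c_2$ are positive. For $c_2$, this is where $k\equiv1\pmod4$ is used: the product has $(k+1)/2$ negative factors.

### B.3. Positive forms and closure under differentiation

Let $\mathsf z$ be the vector of all formal monomials of degree at most $n_0$ in the cosines and sines. Choose $n_0=O(k^2)$ so that their span contains

$$
p_1,\quad p_2,\quad a,\quad \lambda,\quad (1+\gamma^2)^{-1},\quad b,\ b^2,\dots,b^k,
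$$

as well as the elements of $\mathcal R$ in the formulas for $\partial b$, $\partial\lambda$ and the derivatives of the angles.

Call a function *positive in* a vector if it is a quadratic form in that vector, with a positive definite matrix over $\mathbb K$ that does not depend on $\epsilon$. The function $1+\sum(\cos^2+\sin^2)$, summed over the angles, is constant. Expanding its $n_0$-th power shows that $1$ is positive in $\mathsf z$. Positive definiteness is an open condition. We can therefore fix $\delta$ so small that

$$
p_1^2,\qquad p_1-\tfrac12p_1^2,\qquad p_1p_2-\tfrac12p_1^2
$$

are all positive in $\mathsf z$. In particular, $p_1$ is bounded below by a positive constant. Put $q=1/p_1$. Multiplying by $q^2$ shows that $1$, $q-\frac12$ and $qp_2-\frac12$ are positive in $q\mathsf z$.

For $j\ge1$, let $\mathsf z_j$ list the formal monomials $q^i\mathsf m$, where $0\le i\le j$ and $\mathsf m$ has degree at most $jn_0$. Let $\mathcal E_j$ be their span over $\mathbb K$. The entries of $\mathsf z_j$ are exactly the products of $j$ entries of $\mathsf z_1=(\mathsf z,q\mathsf z)$. So $\mathcal E_{i+j}$ is spanned by the products of elements of $\mathcal E_i$ and $\mathcal E_j$.

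The function $1$ is positive in $\mathsf z_1$. Taking the $j$-th tensor power of this representation shows that $1$ is positive in $\mathsf z_j$. Adding half of it to the representations of $q-\frac12$ and $qp_2-\frac12$ gives

$$
q\ \text{ and }\ qp_2\ \text{ are positive in }\mathsf z_j\ \text{ for every }j\ge1. \tag{B.7}
$$

From $\partial q=-q^2\partial p_1$ we obtain $\partial\mathcal E_1\subset\mathcal E_3+\lambda b^{-1}\mathcal E_3$. By the product rule, $\partial\mathcal E_j\subset\mathcal E_{j+2}+\lambda b^{-1}\mathcal E_{j+2}$. Then (B.4) gives $\partial(\lambda b^{-i}\mathcal E_j)\subset\lambda b^{-i-1}\mathcal E_{j+3}$ for $i<k$. Induction using (B.5) yields

$$
(\rho^\nu f)^{(i)}\in\rho^{\nu-i}\big(\mathcal E_{j+3i}+\lambda b^{-i}\mathcal E_{j+3i}\big),\qquad f\in\mathcal E_j,\quad 0\le i\le k. \tag{B.8}
$$

Here $\lambda b^{-i}=\epsilon b^{k-i}/(1+\gamma^2)$. This has two consequences.

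First, for $i<k$ this factor vanishes at $s=0$, where all angles are zero and $\rho=1$. So the derivatives in (B.8) of order less than $k$ have initial values in $\mathbb K$ that do not depend on $\epsilon$.

Second, $\lambda b^{-k}\in\epsilon\mathcal E_1$. Put $\mu=\rho^{3k/2}q>0$ and $d=3k+2$. Then

$$
\mu\,(\rho^\nu f)^{(k)}\in\rho^{\nu+k/2}\big(\mathcal E_{j+d}+\epsilon\mathcal E_{j+d}\big),\qquad f\in\mathcal E_j. \tag{B.9}
$$

Define $w=\rho^{k/2}\mathsf z_d$ and $v=\rho^k\mathsf z_{2d}$. By (B.9), with coefficients affine in $\epsilon$,

$$
\mu w^{(k)}\text{ is linear in }v,\qquad \mu v^{(k)}\text{ is bilinear in }(v,w),\qquad \mu\mu^{(k)}\text{ is quadratic in }v. \tag{B.10}
$$

There are $O(1)$ angles, and the degrees involved are $O(k^3)$. So $v$ and $w$ have $k^{O(1)}$ entries.

### B.4. The matrix function

By (B.7), there are positive definite matrices $M_*$, $M_1$, $M_2$ with

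$$
q=|\mathsf z_{2d}|_{M_*}^2=|\mathsf z_d|_{M_1}^2,\qquad qp_2=|\mathsf z_d|_{M_2}^2 .
$$

Let $\kappa>0$ be a small rational number, and put

$$
\alpha_0=\frac1{\operatorname{tr}M_*},\qquad \alpha=\alpha_0\rho^{k/2},\qquad \beta=-\frac{\kappa^2}{c_1}\rho^{-k/2},\qquad
S=\begin{bmatrix}\mu&v^T&w^T&1\\ v&\alpha I&0&0\\ w&0&\beta I&0\\ 1&0&0&0\end{bmatrix}.
$$

Index the coordinates by $\{0\}\cup I_v\cup I_w\cup\{*\}$, and let $n$ be their number. Assertion (b) follows from (B.8). The blocks of $\hat S$ that we need are

$$
\hat S_{vv}=\alpha I-\frac{vv^T}\mu,\quad \hat S_{ww}=\beta I-\frac{ww^T}\mu,\quad
\hat S_{vw}=-\frac{vw^T}\mu,\quad \hat S_{v*}=-\frac v\mu,\quad \hat S_{**}=-\frac1\mu .
$$

The choices of $\alpha_0$ and $\beta$, with (B.6), give

$$
\operatorname{tr}(M_*\hat S_{vv})=0,\qquad \beta^{(k)}=\kappa^2\hat S_{**}. \tag{B.11}
$$

The first identity is what overcomes the sign constraint. It lets us add a large positive definite matrix to a form in $\hat S_{vv}$ without changing its value.

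Next, put

$$
x=\frac{\kappa^2\alpha_0c_2\operatorname{tr}M_2}{c_1+\kappa^2\operatorname{tr}M_1},\qquad M=\alpha_0c_2M_2-xM_1 .
$$

Then $x=\kappa^2c_1^{-1}\operatorname{tr}M$, and so

$$
\operatorname{tr}(M\hat S_{ww})=-\rho^{-k/2}\big(x+p_1|\mathsf z_d|_M^2\big)=-\alpha_0c_2\rho^{-k/2}p_2=\alpha^{(k)}. \tag{B.12}
$$

Fix $\kappa$ so small that $M>\kappa^2I$.

We now list three families of matrices $K=K_\omega+\epsilon f_\omega e_0^T$, and add up the terms $K^T\hat SK$. We use the fact that a positive definite matrix over $\mathbb K$ of order $j$ is a sum of at most $4j$ terms $ff^T$ over $\mathbb K$. This follows from the $LDL^T$ factorization and Lagrange's theorem.

*The first family.* Let $\mathsf J(i)=I_w$ for $i\in I_v$, and $\mathsf J(i)=\{*\}$ for $i\in I_w$. By (B.10), there are vectors $f_{ij}^0$ and $f_{ij}^1$, supported on $I_v$, such that

$$
S_{0i}^{(k)}=\sum_{j\in\mathsf J(i)}(f_{ij}^0+\epsilon f_{ij}^1)^T\hat Se_j,\qquad i\in I_v\cup I_w .
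$$

For each such pair $(i,j)$, take

$$
K=\kappa^{-1}(f_{ij}^0+\epsilon f_{ij}^1)e_0^T+\kappa e_je_i^T .
$$

The term $K^T\hat SK$ is supported on the entries $(0,0)$, $(0,i)$, $(i,0)$ and $(i,i)$. The sum over this family has the correct entries $(0,i)$. For $i\in I_w$, its entry $(i,i)$ is $\kappa^2\hat S_{**}=\beta^{(k)}$, which is also correct. For $i\in I_v$, its entry $(i,i)$ is $\kappa^2\operatorname{tr}\hat S_{ww}$.

*The second family.* Write $M-\kappa^2I=\sum ff^T$, with the vectors $f$ supported on $I_w$. For each such $f$ and each $i\in I_v$, take $K=fe_i^T$. By (B.12), the entry $(i,i)$ now equals $\alpha^{(k)}$. Only the entry $(0,0)$ remains to be matched.

*The third family.* By (B.10), $\mu^{(k)}=-v^T(Z_0+\epsilon Z_1)v/\mu$ for some symmetric $Z_0$ and $Z_1$. The relation $\cos^2\theta+\sin^2\theta-1=0$ gives a quadratic form in $v$ that vanishes identically and has trace $1$. Subtracting multiples of it, we may assume that $Z_0$ and $Z_1$ have trace zero. Then $\mu^{(k)}=\operatorname{tr}[(Z_0+\epsilon Z_1)\hat S_{vv}]$.

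After subtracting the contribution of the first family, the missing part of the entry $(0,0)$ is

$$
\operatorname{tr}\big[(E_0+\epsilon E_1+\epsilon^2E_2)\hat S_{vv}\big],\qquad E_2=-\kappa^{-2}\sum_{i,j}f_{ij}^1(f_{ij}^1)^T,
$$

with $E_0$ and $E_1$ symmetric. For a large integer $c_3$, the following matrix is positive definite, so we can decompose it:

$$
\begin{bmatrix}E_0+c_3M_*&E_1/2\\E_1/2&E_2+c_3M_*\end{bmatrix}=\sum\begin{bmatrix}f^0\\f^1\end{bmatrix}\begin{bmatrix}f^0\\f^1\end{bmatrix}^T .
$$

For each term, take $K=(f^0+\epsilon f^1)e_0^T$, with $f^0$ and $f^1$ supported on $I_v$. By (B.11), this family supplies exactly the missing part. All other entries of both sides vanish, so the first identity in (4.4) holds. Summing the coefficients of $\epsilon^2$ gives

$$
\sum_\omega f_\omega^T\hat Sf_\omega=c_3\operatorname{tr}(M_*\hat S_{vv})=0 ,
$$

which is the second identity. This proves (a).

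Row $0$ of every $K$ vanishes, and the three families contain $O(n^2)=k^{O(1)}$ matrices. The first family has a column $\mathsf c=\kappa e_*$, and

$$
\int_0^s\mathsf c^T\hat S\mathsf c=-\kappa^2\int_0^{\sigma(s)}\rho^{1-3k/2}p_1\,d\sigma\longrightarrow-\infty\qquad(s\uparrow T_N).
$$

This proves (c). Lemma B.3 gives the assertions about $T_N$.

For $\mathbb K=\mathbb R$, the constants in the size bounds are absolute by Lemma B.1. For $\mathbb K=\mathbb Q$, every choice above is made by polynomial algebra, by a bound on coefficients, or by varying a rational parameter until finitely many matrices are positive definite. The construction is therefore effective. □
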